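# The straight line complexity of the neighborhood ‖e − v‖ ≤ τ in linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Xu measure the distance to the central path by $\|e-v\|$, where $v=\sqrt{xs/\mu}$. This measure stays finite at the boundary, so for $\tau\ge1$ the neighborhood $\|e-v\|\le\tau$ is not covered by the known exponential lower bounds for path-following methods. We ask how many line segments are needed to join two centers inside it. For strictly feasible primal–dual pairs with $n$ variables in standard form and $1/2\le\tau\le\sqrt n$, the worst-case number is $2^{(n-\tau^2)/2}$, up to a factor polynomial in $n$. The case $\tau=1/2$ shows that the worst-case straight line complexity of linear optimization has exponential order $2^{n/2}$. This improves the bound of order $2^n$ of Allamigeon, Dadush, Loho, Natura and Végh, and matches the lower bound of Allamigeon, Gaubert and Vandame.

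*Keywords:* Interior-point algorithm; Central path; Proximity measure; Straight line complexity

## 1. Introduction

We study the linear optimization (LO) problem

$$\text{(P)}\qquad \min\{c^Tx:\ Ax=b,\ x\ge0\}$$

together with its dual

$$\text{(D)}\qquad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in R^{m\times n}$ has rank $m$ and $n\ge2$. Products, quotients and square roots of vectors are taken coordinatewise, and $e$ is the all-one vector. Let $\mathcal F$ be the set of feasible pairs $z=(x,s)$ with $x>0$ and $s>0$. Throughout we assume the interior-point condition (IPC), $\mathcal F\ne\emptyset$.

For every vector $w>0$, exactly one pair in $\mathcal F$ satisfies $xs=w$, and it depends continuously on $w$. The pair with $xs=\mu e$ is the $\mu$-center $z(\mu)=(x(\mu),s(\mu))$. The centers form the central path, which converges to an optimal pair as $\mu\to0$ [11].

The full-Newton step interior-point method (IPM) of Zhang and Xu [13] is controlled by the proximity measure

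$$\sigma(z;\mu)=\|e-v\|,\qquad v=\sqrt{xs/\mu},$$

which also appears in Darvay [7]. The iterates stay in

$$\mathcal N(\tau)=\{z\in\mathcal F:\ \sigma(z;\mu)\le\tau\ \text{ for some }\mu>0\}$$

with $\tau=1/2$. The measure has no barrier term: a product $x_is_i$ that drops to zero adds only 1 to $\sigma^2$. A method working in $\mathcal N(\tau)$ may therefore abandon about $\tau^2$ coordinates, and may choose different ones as it proceeds. How many steps can it save in this way?

Let $S(n,\tau)$ be the least number such that, for every problem with $n$ variables satisfying the IPC, any two centers can be joined by a polygonal path in $\mathcal N(\tau)$ with at most $S(n,\tau)$ segments. We prove that, for $1/2\le\tau\le\sqrt n$,

$$\tfrac16\,2^{(n-\tau^2)/2}\ \le\ S(n,\tau)\ \le\ O(n^5\log^2n)\,2^{(n-\tau^2)/2}. \tag{1}$$

Up to the polynomial factor, every two abandoned coordinates halve the number of segments.

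The closest earlier work concerns the wide neighborhood, in which each $x_is_i$ is at least a fixed fraction of $x^Ts/n$. Allamigeon, Benchimol, Gaubert and Joswig [1] showed that exponentially many segments may be needed there. Allamigeon, Gaubert and Vandame [3] obtained $\Omega(2^d)$ segments with $2d$ inequalities, which is $\Omega(2^{n/2})$ in our notation. For fixed $\tau<1$, the order of the lower bound in (1) is thus theirs. For $\tau\ge1$, the set $\mathcal N(\tau)$ lies in no wide neighborhood.

Allamigeon, Dadush, Loho, Natura and Végh [2] called the least number of segments in the wide neighborhood the *straight line complexity*; see [5,6] for recent uses. They gave an IPM that attains it within a polynomial factor. They also bounded it by the lengths of certain simplex paths, and hence by $2^nn^{O(1)}$. Counting the vertices of those paths with the upper bound theorem [10] lowers the base to $(1+\sqrt5)/2\approx1.618$, and we know of no better bound. By (1), the correct base is $\sqrt2$.

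Section 2 gives the basic properties of $\mathcal N(\tau)$ and of the central path. Section 3 describes the methods to which the lower bound applies. Section 4 proves (1), and Section 5 concludes.

## 2. The neighborhood and the central path

### 2.1. The proximity measure

The duality gap $x^Ts=c^Tx-b^Ty$ is an affine function of a feasible pair. Any two feasible pairs satisfy $(x-x')^T(s-s')=0$, that is,

$$x^Ts'+x'^Ts=x^Ts+x'^Ts'. \tag{2}$$

Expanding the square gives

$$\sigma(z;\mu)^2=n+\frac{x^Ts}{\mu}-2\sum_{i=1}^n v_i. \tag{3}$$

Each $\sqrt{x_is_i}$ is concave. Hence, *for fixed $\mu$, the function $\sigma(\cdot\,;\mu)^2$ is convex on $\mathcal F$.*

The minimum of (3) over $\mu$ is $n-(\sum_i\sqrt{x_is_i})^2/x^Ts\le n-1$. So $\mathcal N(\tau)=\mathcal F$ once $\tau^2\ge n-1$, and nothing is lost by assuming $\tau\le\sqrt n$.

### 2.2. Steady coordinates

Let $\mu'\le\mu$. Applying (2) to the two centers and dividing by $\mu$ gives

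$$\sum_{i=1}^n\left(\frac{x_i(\mu')}{x_i(\mu)}+\frac{s_i(\mu')}{s_i(\mu)}\right)\le2n .$$

This yields the familiar near-monotonicity of the central path (cf. [12]):

$$x(\mu')\le2n\,x(\mu),\qquad s(\mu')\le2n\,s(\mu). \tag{4}$$

We call $x_i$ *$\Gamma$-steady* on an interval $I$ if $x_i(\mu')\ge x_i(\mu)/\Gamma$ for all $\mu'\le\mu$ in $I$, and likewise for $s_i$. The index $i$ is *$\Gamma$-polarized* on $I$ if $x_i$ or $s_i$ is $\Gamma$-steady there. This is the notion of polarization in [2], applied to one index at a time.

**Lemma 2.1.** *Let $I=[\mu_-,\mu_+]$. The following statements hold for $x_i$, and likewise for $s_i$.*

(a) *If $x_i(\mu_-)\ge x_i(\mu_+)/\Gamma$, then $x_i$ is $4n^2\Gamma$-steady on $I$.*

(b) *If $x_i$ is $\Gamma$-steady on $I$, then at most $\log_2\Gamma$ points cut $I$ into intervals on which $x_i$ is $4n$-steady.*

**Proof.** For $\mu'\le\mu$ in $I$, (4) gives $x_i(\mu')\ge x_i(\mu_-)/(2n)$ and $x_i(\mu_+)\ge x_i(\mu)/(2n)$. This proves (a).

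For (b), put $\phi(\mu)=\min\{x_i(\nu):\mu\le\nu\le\mu_+\}$. This function is continuous and nondecreasing, and $\phi(\mu_-)\ge\phi(\mu_+)/\Gamma$. So at most $\log_2\Gamma$ points cut $I$ into intervals on which $\phi$ varies by a factor of at most 2. By (4), $\phi\le x_i\le2n\phi$, and the claim follows. □

## 3. Generic path-following IPM for LO

We place no restriction on the search direction or the step size, except that each step must stay in the neighborhood.

> **Generic IPM in $\mathcal N(\tau)$**
>
> **Input:** a radius $\tau$, an accuracy $\varepsilon>0$ and a pair $z=(x,s)\in\mathcal N(\tau)$.
>
> **while** $x^Ts>\varepsilon$
> &emsp; choose $z^+$ such that the segment $[z,z^+]$ lies in $\mathcal N(\tau)$;
> &emsp; $z:=z^+$;
> **endwhile**

By convexity, a step is admissible whenever $\sigma(z;\mu)\le\tau$ and $\sigma(z^+;\mu)\le\tau$ for a common $\mu$. The algorithm of [13] has this property with $\tau=1/2$, as one sees by letting the update parameter tend to zero in [13, Theorem 4.7].

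Large radii arise from large updates. Replacing $\mu$ by $(1-\theta)\mu$ at a center gives $\sigma=((1-\theta)^{-1/2}-1)\sqrt n$. Damped steps that then decrease $\sigma$ are admissible for this radius.

## 4. Complexity analysis

For the upper bound, we cut the central path into about $2^{k/2}$ arcs, each having $k$ polarized indices. A binary tree of depth $\lceil k/2\rceil$ supplies steady primal coordinates, and a second tree supplies steady dual coordinates. Both trees subdivide the same $\mu$-axis, so their sizes add. This is the source of the exponent $k/2$.

### 4.1. Some basic results

Put $x_0(\mu)=1$, and consider the subspace

$$H=\{u=(u_0,u_1,\dots,u_n)\in R^{n+1}:\ A(u_1,\dots,u_n)^T=u_0b\},\qquad h=\dim H .$$

It contains $\hat x(\mu)=(1,x(\mu))$. For $J\subseteq\{0,\dots,n\}$, let $\bar J$ be the complement of $J$, and write

$$\|u\|_{J,\mu}^2=\sum_{i\in J}\left(\frac{u_i}{x_i(\mu)}\right)^2 .$$

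Let $\lambda_1\ge\dots\ge\lambda_h$ be the eigenvalues of the quadratic form $\|u\|_{J,\mu}^2$ on $H$, relative to the positive definite form $\|u\|_{J,\mu}^2+\|u\|_{\bar J,\mu}^2$. They lie in $[0,1]$ and are continuous in $\mu$. Define

$$r_a(J,\mu)=\sqrt{\frac{\lambda_a}{1-\lambda_a}}\in[0,\infty]\quad(1\le a\le h),\qquad r_{h+1}(J,\mu)=0 .$$

By the Courant–Fischer theorem, with $U$ ranging over subspaces of $H$,

$$r_a(J,\mu)=\max_{\dim U=a}\ \min_{0\ne u\in U}\frac{\|u\|_{J,\mu}}{\|u\|_{\bar J,\mu}}=\min_{\dim U=h-a+1}\ \max_{0\ne u\in U}\frac{\|u\|_{J,\mu}}{\|u\|_{\bar J,\mu}}. \tag{5}$$

Adding an index $i$ to $J$ adds a positive semidefinite form of rank at most one. The eigenvalues therefore interlace:

$$r_a(J\cup\{i\},\mu)\ \ge\ r_a(J,\mu)\ \ge\ r_{a+1}(J\cup\{i\},\mu). \tag{6}$$

Closely related singular values are used in [2] to measure progress along an arc that is already known to be polarized. Here they serve to find such arcs and to count them. We fix

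$$\delta=\frac1{8n^2},\qquad Q=\frac{4n^2}{\delta^2}=256n^6 .$$

The first lemma says that a moderate value of $r_a$ at both ends of an interval produces one more steady coordinate.

**Lemma 4.1.** *Let $\mu'\le\mu$ and $0\in J$, and let $x_i$ be $\Gamma$-steady on $[\mu',\mu]$ for all $i\in J$. If $r_a(J,\mu')$ and $r_a(J,\mu)$ both lie in $[\delta,1/\delta]$, then $x_i$ is $Q\Gamma$-steady on $[\mu',\mu]$ for some $i\in\bar J$.*

**Proof.** Since $0<r_a<\infty$, we have $a\le h$ and $\bar J\neq\emptyset$. Let $\rho=\max_{i\in\bar J}x_i(\mu')/x_i(\mu)$. Every $u\in H$ satisfies

$$\|u\|_{J,\mu'}\le\Gamma\|u\|_{J,\mu},\qquad \|u\|_{\bar J,\mu'}\ge\|u\|_{\bar J,\mu}/\rho .$$

By (5), $\delta\le r_a(J,\mu')\le\Gamma\rho\,r_a(J,\mu)\le\Gamma\rho/\delta$. Hence $\rho\ge\delta^2/\Gamma$. Now apply Lemma 2.1(a) to an index attaining $\rho$. □

The second lemma says that a large gap between $r_a$ and $r_{a+1}$ polarizes all the remaining indices.

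**Lemma 4.2.** *Let $\mu'\le\mu$ and $0\in J$, and let $x_i$ be $4n$-steady on $[\mu',\mu]$ for all $i\in J$. If $r_a(J,\mu')\ge1/\delta$ and $r_{a+1}(J,\mu)\le\delta$, then $s_i$ is $32n^3$-steady on $[\mu',\mu]$ for every $i\in\bar J$.*

**Proof.** We may assume $\bar J\ne\emptyset$, so that $|J|\le n$ and $|\bar J|\le n$. By (5) there are subspaces $F$ and $U$ of $H$, of dimensions $a$ and $h-a$, such that

$$\|f\|_{\bar J,\mu'}\le\delta\|f\|_{J,\mu'}\quad(f\in F),\qquad \|u\|_{J,\mu}\le\delta\|u\|_{\bar J,\mu}\quad(u\in U). \tag{7}$$

For $u\in U$, steadiness, (7) and (4) give

$$\|u\|_{J,\mu'}\le4n\|u\|_{J,\mu}\le4n\delta\|u\|_{\bar J,\mu}\le8n^2\delta\|u\|_{\bar J,\mu'}=\|u\|_{\bar J,\mu'}. \tag{8}$$

By (7) and (8), $F\cap U=\{0\}$. So we can write $\hat x(\mu')=f+u$ with $f\in F$ and $u\in U$. Then

$$\|f\|_{\bar J,\mu'}\le\delta\left(\sqrt n+\|u\|_{J,\mu'}\right)\le\delta\left(\sqrt n+\|u\|_{\bar J,\mu'}\right)\le\delta\left(2\sqrt n+\|f\|_{\bar J,\mu'}\right),$$

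and hence $\|f\|_{\bar J,\mu'}\le1/2$. It follows that

$$u_i\ge\tfrac12x_i(\mu')\quad(i\in\bar J),\qquad \|u\|_{J,\mu'}\le\|u\|_{\bar J,\mu'}\le\tfrac32\sqrt n. \tag{9}$$

In particular, $\sum_{i=1}^n|u_i|/x_i(\mu')\le3n$.

The dual objective values $b^Ty(\mu)$ and $b^Ty(\mu')$ of the two centers both lie at most $n\mu$ below the optimal value. Since $u\in H$,

$$\sum_{i=1}^n\big(s_i(\mu)-s_i(\mu')\big)u_i=u_0\,b^T\big(y(\mu')-y(\mu)\big)\le n\mu|u_0|. \tag{10}$$

Put $\gamma=\mu'/\mu$ and $W=\sum_{i\in\bar J}u_i/x_i(\mu)$. The terms of $W$ are positive, so $\|u\|_{\bar J,\mu}\le W$. Divide (10) by $\mu$, and use $s_i(\nu)=\nu/x_i(\nu)$ and (7). This gives

$$W\le3n\gamma+n|u_0|+\sum_{i\in J\setminus\{0\}}\frac{|u_i|}{x_i(\mu)}\le3n\gamma+2n\|u\|_{J,\mu}\le3n\gamma+2n\delta W .$$

Since $2n\delta\le1/4$, we get $W\le4n\gamma$. By (9), $x_i(\mu')/x_i(\mu)\le8n\gamma$ for $i\in\bar J$, which is the same as $s_i(\mu')\ge s_i(\mu)/(8n)$. Lemma 2.1(a) completes the proof. □

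### 4.2. Subdividing the central path

Fix $0<\mu^1<\mu^0$.

**Lemma 4.3.** *For $1\le j\le n$, the interval $[\mu^1,\mu^0]$ can be covered by $O(2^jj^2\log n)$ closed subintervals, each of one of two types:*

(i) *at least $j$ of the coordinates $x_1,\dots,x_n$ are $Q^j$-steady on it;*

(ii) *all $n$ indices are $Q$-polarized on it.*

*The same holds with $s$ in place of $x$.*

**Proof.** A *node of depth $l$* is a triple $(T,J,a)$ with the following properties:

- $T$ is a nonempty compact subset of $[\mu^1,\mu^0]$, $0\in J$, $|J|=l+1$ and $1\le a\le h$;
- for each $i\in J$, the coordinate $x_i$ is $Q^l$-steady on $[\min T,\max T]$;
- $r_a(J,\mu)\ge\delta$ and $r_{a+1}(J,\mu)\le1/\delta$ for all $\mu\in T$.

The triple $([\mu^1,\mu^0],\{0\},1)$ is a node of depth 0. Indeed $r_2(\{0\},\mu)=0$, and the vector $\hat x(\mu)$ shows that $r_1(\{0\},\mu)\ge1/\sqrt n$.

Let $(T,J,a)$ be a node of depth $l<j$. By the third property, $T$ is the union of the three compact sets

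$$T_{a'}=\{\mu\in T:\ \delta\le r_{a'}(J,\mu)\le1/\delta\},\qquad a'\in\{a,a+1\},$$

$$T_*=\{\mu\in T:\ r_a(J,\mu)\ge1/\delta,\ r_{a+1}(J,\mu)\le\delta\}.$$

Suppose $T_{a'}\neq\emptyset$. Lemma 4.1, applied to its least and greatest elements, gives an index $i\notin J$ such that $x_i$ is $Q^{l+1}$-steady between them. By (6), for $\mu\in T_{a'}$,

$$r_{a'}(J\cup\{i\},\mu)\ge\delta,\qquad r_{a'+1}(J\cup\{i\},\mu)\le1/\delta .$$

So $(T_{a'},J\cup\{i\},a')$ is a node of depth $l+1$, which we take as a child of $(T,J,a)$. Each node has at most two children.

It remains to cover $T_*$. By Lemma 2.1(b), we can cut $[\min T,\max T]$ into at most $1+l^2\log_2Q$ closed intervals on which all $x_i$ with $i\in J$ are $4n$-steady. In each of these that meets $T_*$, let $\mu'$ and $\mu$ be the least and greatest points of $T_*$. By Lemma 4.2, $[\mu',\mu]$ is of type (ii).

The tree has fewer than $2^j$ nodes of depth less than $j$, and each contributes $O(j^2\log n)$ intervals of type (ii). Every point not yet covered belongs to the set $T$ of one of the at most $2^j$ nodes of depth $j$. For such a node, $[\min T,\max T]$ is of type (i).

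Finally, writing (D) in standard form in the variable $s$ interchanges $x(\mu)$ and $s(\mu)$. This gives the last assertion. □

**Theorem 4.4.** *For $1\le k\le n$, the interval $[\mu^1,\mu^0]$ can be cut into $O(2^{k/2}k^2\log n)$ intervals, on each of which at least $k$ indices are $Q^{k+2}$-polarized.*

**Proof.** Take $j=\lceil k/2\rceil$, and form the two covers of Lemma 4.3, one for $x$ and one for $s$. The endpoints of all their intervals cut $[\mu^1,\mu^0]$ into $O(2^jj^2\log n)$ pieces. Each piece lies in an interval of each cover. If one of these two intervals is of type (ii), we are done.

Otherwise $j$ primal and $j$ dual coordinates are $Q^j$-steady on the piece. If their index sets are disjoint, we have $2j\ge k$ polarized indices.

If the sets share an index $i$, then $x_i(\mu)s_i(\mu)=\mu$ shows that $\mu'/\mu\ge Q^{-2j}$ for all $\mu'\le\mu$ in the piece. By (4),

$$x(\mu')=\frac{\mu'e}{s(\mu')}\ge\frac{\mu'}{2n\mu}\,x(\mu).$$

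So every primal coordinate is $2nQ^{2j}$-steady, and $2nQ^{2j}\le Q^{k+2}$. □

### 4.3. Crossing an interval

We keep the polarized indices centered and abandon the others.

**Lemma 4.5.** *Let $k\ge1$ indices be $\Gamma$-polarized on $[\mu_-,\mu_+]$, and let $\tau^2\ge n-k+1/4$. Then $z(\mu_+)$ and $z(\mu_-)$ are joined in $\mathcal N(\tau)$ by a polygonal path with at most $3+400nk\log(4n^2\Gamma)$ segments.*

**Proof.** Let $K$ be the set of these indices, and let $\omega=1/(800n^2)$. Put $w_i=1$ for $i\in K$ and $w_i=\omega$ otherwise. Let $\tilde z(\mu)\in\mathcal F$ be the pair with $\tilde x\tilde s=\mu w$. Since $\sigma(\tilde z(\mu);\mu)^2\le n-k$, convexity shows that the segment $[z(\mu),\tilde z(\mu)]$ lies in $\mathcal N(\tau)$. We use such a segment at $\mu_+$ and at $\mu_-$, and chords of the curve $\tilde z$ in between.

By (2), $\tilde x(\mu)\le2n\,x(\mu)$ and $\tilde s(\mu)\le2n\,s(\mu)$. For $i\in K$ we have $\tilde x_i\tilde s_i=x_is_i$, so $\tilde x_i/x_i$ and $\tilde s_i/s_i$ lie in $[1/(2n),2n]$. For $i\in K$, let $\pi_i=\tilde x_i$ if $x_i$ is $\Gamma$-steady, and $\pi_i=\tilde s_i$ otherwise. The function $\Phi(\mu)=\sum_{i\in K}\log\pi_i(\mu)$ then satisfies

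$$\Phi(\mu_+)-\Phi(\mu)\le k\log(4n^2\Gamma)\qquad(\mu_-\le\mu\le\mu_+). \tag{11}$$

For $\mu'<\mu$, write

$$\gamma=\mu'/\mu,\qquad \rho_i=\pi_i(\mu')/\pi_i(\mu),\qquad \ell_i=\log\rho_i .$$

From the current $\mu$, step to the largest $\mu'\in[\mu_-,\mu)$ with $\sum_{i\in K}|\ell_i|=1/8$. If there is none, step to $\mu_-$. By continuity, the sum is then less than $1/8$.

*Each chord lies in $\mathcal N(\tau)$.* For $0\le\alpha\le1$, let $z=(1-\alpha)\tilde z(\mu)+\alpha\tilde z(\mu')$ and $\nu=(1-\alpha)\mu+\alpha\mu'$. The gap is affine, so $x^Ts\le(k+n\omega)\nu$. For $i\in K$,

$$x_is_i=\mu(1-\alpha+\alpha\rho_i)(1-\alpha+\alpha\gamma/\rho_i)\ge\nu\exp(-|\ell_i|), \tag{12}$$

and thus $\sqrt{x_is_i/\nu}\ge1-|\ell_i|/2$. By (3),

$$\sigma(z;\nu)^2\le n-k+n\omega+\sum_{i\in K}|\ell_i|\le n-k+\tfrac14 .$$

*There are few chords.* Apply (2) to $\tilde z(\mu)$ and $\tilde z(\mu')$, and drop the terms outside $K$ on the left. This gives

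$$\sum_{i\in K}(\rho_i+\gamma/\rho_i)\le(1+\gamma)(k+n\omega).$$

Since $|\ell_i|\le1$, we have $\rho_i\ge1+\ell_i+\ell_i^2/3$ and $1/\rho_i\ge1-\ell_i$. For a step with $\sum_{i\in K}|\ell_i|=1/8$, we also have $\sum_{i\in K}\ell_i^2\ge1/(64n)$. Therefore

$$(1-\gamma)\sum_{i\in K}\ell_i\le2n\omega-\frac1{192n}\le-\frac1{400n}.$$

Every such step lowers $\Phi$ by at least $1/(400n)$. By (11), there are at most $400nk\log(4n^2\Gamma)$ of them, and at most one further chord. □

### 4.4. A worst-case problem

Our example projects onto a polygon with $2^d$ widely spaced vertices on a parabola. It is built by repeated reflection, an idea of Ben-Tal and Nemirovski [4] (see also [9]). Like the example of [3], it spends two inequalities per doubling. We repeat one variable many times, in the spirit of the redundant constraints of [8], so that its copies cannot all be abandoned. As in [2], the number of segments is then bounded through the graph of that variable against the gap.

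Suppose that $d=\lfloor(n-\tau^2-1)/2\rfloor\ge1$, and put $t=100n^3$ and $M_j=t^{2^j-1}$. The $n$ nonnegative variables are $u_j,\bar u_j$ $(1\le j\le d)$ and $\xi_1,\dots,\xi_{n-2d}$. Define linear forms by

$$p_0=q_0=\xi_1,\qquad p_j=p_{j-1}-u_j/M_j,\qquad q_j=q_{j-1}+u_j .$$

The problem is

$$\min\left\{q_d:\ \ u_j+\bar u_j=M_jp_{j-1}-q_{j-1}\ (1\le j\le d),\ \ p_d=1,\ \ \xi_l=\xi_1\ (l\ge2)\right\}. \tag{13}$$

**Lemma 4.6.** *Problem (13) satisfies the IPC, and each feasible point has $q_d\ge\xi_1^2\ge1$. For each integer $0\le i<2^d$ there is a feasible point $x^{(i)}$ with $\xi_1=t^i$ and $q_d=t^{2i}$. In particular, the optimal value is 1.*

**Proof.** The constraints give $p_jq_j=p_{j-1}q_{j-1}+u_j\bar u_j/M_j$. Hence $q_d=p_dq_d\ge\xi_1^2$. Also $\xi_1\ge p_d=1$.

To find a positive feasible point, take all $\xi_l=1$ and small $u_j>0$, solve for the $\bar u_j$, and rescale so that $p_d=1$. The feasible set is bounded, because $M_d=q_{d-1}+\bar u_d\ge\xi_1$ and $u_j+\bar u_j\le M_j\xi_1$. So the dual is strictly feasible as well.

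For the points $x^{(i)}$, ignore the constraint $p_d=1$ at first. Suppose $(p_{j-1},q_{j-1})=\xi_1(t^{-i},t^i)$ with $0\le i<2^{j-1}$. Then $M_jp_{j-1}-q_{j-1}\ge0$. The choice $u_j=0$ keeps the exponent $i$, and the choice $\bar u_j=0$ replaces it by $2^j-1-i$. By induction, $(p_d,q_d)=\xi_1(t^{-i},t^i)$ is attainable for every $0\le i<2^d$. Now take $\xi_1=t^i$. □

**Theorem 4.7.** *For problem (13), every polygonal path in $\mathcal N(\tau)$ from a pair with gap at least $t^{2^{d+1}}$ to a pair with gap at most 1 has at least $2^{d-1}$ segments.*

**Proof.** Let $z\in\mathcal F$ satisfy $\sigma(z;\mu)\le\tau$ and have gap $t^{2i}$, where $0\le i<2^d$. We claim that

$$\frac{t^i}{32n^3}\le\xi_1\le\sqrt2\,t^i. \tag{14}$$

The upper bound follows from $\xi_1^2\le q_d\le1+t^{2i}$.

For the lower bound, note that the entry of $v$ belonging to some $\xi_l$ is at least $1/(2n)$. Otherwise

$$\sigma(z;\mu)^2>(n-2d)\left(1-\frac1{2n}\right)^2\ge n-2d-1\ge\tau^2 .$$

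Moreover $t^{2i}=\mu\|v\|^2\le\mu(\sqrt n+\tau)^2\le4n\mu$. So the product of this $\xi_l$ and its dual slack is at least $t^{2i}/(16n^3)$.

The dual objective value of $z$ is at least $1-t^{2i}$. Hence $s^Tx^{(i)}=t^{2i}-b^Ty\le2t^{2i}$, and the dual slack of $\xi_l$ is at most $2t^i$. Since $\xi_l=\xi_1$, this proves (14).

The path meets each of the $2^d$ gap levels $t^{2i}$. Suppose one segment meets three of them. Then it meets three consecutive levels $t^{2i-2}$, $t^{2i}$ and $t^{2i+2}$. The middle point is a convex combination of the other two, with weight $1/(t^2+1)$ on the point of largest gap. By the upper bound in (14), the middle point has

$$\xi_1\le2\sqrt2\,t^{i-1}<\frac{t^i}{32n^3},$$

which contradicts the lower bound in (14). So each segment meets at most two levels. □

The data of (13) have bit length exponential in $d$. The theorem is therefore consistent with iteration bounds, such as that of [13], which involve the logarithm of the initial gap.

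### 4.5. Complexity bound

**Theorem 4.8.** *For $n\ge2$ and $1/2\le\tau\le\sqrt n$,*

$$\tfrac16\,2^{(n-\tau^2)/2}\le S(n,\tau)\le O(n^5\log^2n)\,2^{(n-\tau^2)/2},$$

*with an absolute implied constant. In particular, for radii $\tau=\tau(n)$ in this range, $S(n,\tau)$ is bounded by a polynomial in $n$ if and only if $n-\tau^2=O(\log n)$.*

**Proof.** Let $k=\lceil n-\tau^2+1/4\rceil$, so that $1\le k\le n$. Between any two centers, Theorem 4.4 gives $O(2^{k/2}n^2\log n)$ intervals. By Lemma 4.5 with $\Gamma=Q^{k+2}$, each is crossed with $O(n^3\log n)$ segments. This proves the upper bound.

If $n-\tau^2<3$, the lower bound is less than 1 and holds trivially. Otherwise $d\ge1$, and Theorem 4.7 gives $S(n,\tau)\ge2^{d-1}\ge2^{(n-\tau^2-5)/2}$. Since $2^{5/2}<6$, the proof is complete. □

For $\tau=1/2$, the upper bound yields an iteration bound through the following result of [2]. Suppose a polygonal path with $N$ segments leads from $z(\mu^0)$ to the limit of the central path, has decreasing gap, and satisfies

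$$xs\ge\frac{x^Ts}{4n}\,e \tag{15}$$

throughout. Then the subspace layered least squares IPM of [2], started at $z(\mu^0)$, finds an optimal pair in at most $n^{O(1)}N$ iterations.

**Corollary 4.9.** *On any problem with $n$ variables satisfying the IPC, the IPM of [2], started at a center, finds an optimal pair in at most $2^{n/2}n^{O(1)}$ iterations.*

**Proof.** For $\tau=1/2$ we have $k=n$, so $\tilde z=z$ in Lemma 4.5. The path constructed from $z(\mu^0)$ to $z(\mu^1)$ then has centers as its vertices, with decreasing parameters. By (12) it satisfies (15). Its number of segments is at most some $N=O(2^{n/2}n^5\log^2n)$ that does not depend on $\mu^1$.

Repeat vertices so that there are exactly $N+1$, and let $\mu^1\to0$ along a sequence on which all their parameters converge. The central path extends continuously to $\mu=0$, and (15) is a closed condition. So the limit is a path to which the result of [2] applies. □

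By [3], the base $\sqrt2$ cannot be lowered for any method whose trajectory stays in a fixed wide neighborhood.

## 5. Conclusions

For $1/2\le\tau\le\sqrt n$, joining two centers inside the neighborhood $\|e-v\|\le\tau$ takes $2^{(n-\tau^2)/2}$ segments in the worst case, up to a polynomial factor. Hence no IPM whose steps stay in this neighborhood is strongly polynomial unless $\tau^2\ge n-O(\log n)$. At the radius used by Zhang and Xu, the result determines the exponential order of the worst-case straight line complexity of LO.

We have not tried to optimize the polynomial factor. For large $\tau$, our upper bound only asserts that a path exists, since the choice of the abandoned coordinates uses parts of the central path not yet visited. Whether such a path can be computed with polynomial work per segment remains open.
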